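\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\even}{\mathrm{even}}

\title{A Sample Size Threshold for Lower Bounds on\\ Negative Log Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rate-distortion theory bounds how much the negative log likelihood of a latent variable model can be reduced by changing its prior. We ask how much data any such bound needs in order to be tight when the model is already known to be good. We consider memoryless models in dimension $n$ with finite alphabets and a positive likelihood function. The data distribution is arbitrary, subject to lying within $K$ nats of the model in R\'enyi divergence of order two. We show that there is a threshold at $K=\frac12\log n$. Below it, $e^{o(n)}$ samples suffice, although the rate-distortion bound needs exponentially many even for a perfect model. Just above it, the optimal sample size jumps to $e^{nI+o(n)}$, where $I$ is the mutual information of the model (maximized over equivalent priors). We also give the exact exponent for every $K$ proportional to $n$, including the case of no assumption on the data. The early jump is caused by misspecification: if the likelihood function is correct, subexponentially many samples suffice precisely when $K=o(n)$.
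\end{abstract}

\section{Introduction}

A statistician has fitted a latent variable model $p(x)$ with likelihood function $\ell(x|z)$, and wonders whether a better prior is worth looking for. Each prior $q$ gives her a model
\begin{equation}
p_q(x)=\sum_z q(z)\,\ell(x|z).
\end{equation}
If her data follow the law $P$, the most she can gain is
\begin{equation}
\Delta(P)\stackrel{\Delta}{=}\E_P[-\log p(X)]-\min_q \E_P[-\log p_q(X)],
\label{eq:room}
\end{equation}
which we call the \emph{room for improvement}. The first term is an ordinary average. Estimating $\Delta(P)$ is therefore the same task as producing a tight lower bound on the best negative log likelihood.

\citet{lastras} identified the minimum in (\ref{eq:room}) with a rate-distortion Lagrangian. From this he rederived a bound of \citet{lindsay}: on a sample $X_1,\dots,X_N$, no prior gains more than
\begin{equation}
\sup_z\log c(z),\qquad c(z)=\frac1N\sum_{i=1}^N\frac{\ell(X_i|z)}{p(X_i)}.
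\label{eq:glossy}
\end{equation}
He proposed statistics of $\log c(z)$, the \emph{glossy} statistics, as a guide to modeling. In high dimension, however, a single sample can make (\ref{eq:glossy}) large even if $P=p$. This may be a weakness of the particular bound, or it may be unavoidable. So suppose that the model is known to be within $K$ nats of the data. How many samples are needed to learn how many of those nats a new prior would recover?

We answer this for memoryless models in dimension $n$, measuring closeness by the R\'enyi divergence of order two. Neither the data nor the competing priors are assumed to be memoryless. For a model with an identifiable prior and mutual information $I$ per coordinate, the optimal sample size satisfies
\[
\frac1n\log N\;\longrightarrow\;
\begin{cases}
0 & \text{if } K-\frac12\log n\to-\infty,\\
I & \text{if } K-\frac12\log n\to+\infty \text{ and } K=o(n).
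\end{cases}
\]
The exponent thus passes from $0$ to $I$ within any diverging number of nats around $\frac12\log n$. It then stays at $I$ until $K$ is of order $n$, where it follows a single-letter curve that we also determine.

Estimating rate-distortion quantities from samples has been studied before. \citet{hk} proved consistency of plug-in estimators. \citet{ym} turned the dual bound behind (\ref{eq:glossy}) into an algorithm, and found numerically that the batch size it needs grows exponentially with dimension. For squared error, \citet{yenm} obtained an error of order $N^{-1/2}$ with a dimension-dependent constant. On the negative side, \citet{ms} showed that distribution-free lower confidence bounds on entropy cannot exceed $2\log N+O(1)$. The closest work we know is that of \citet{ggnp}. They proved exponential upper and lower bounds for estimating the entropy of a Gaussian convolution, the lower bound by placing a hard discrete problem on a channel code. These results give neither the exact exponent for (\ref{eq:room}) nor its dependence on the quality of the model. A different separation between subexponential and exponential sample sizes, for learning a density and learning its score, appears in \citet{score}.

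Our proofs borrow several techniques. Passing from total influence $O(\sqrt n)$ to a low degree estimator is the method of \citet{lmn} and \citet{bt}. Sampling a small codebook from a prior is the soft covering argument \citep{hv}. Matching moments of Poissonized counts is standard in lower bounds for symmetric properties \citep{rrss,vv,wy}. The thin spread of the information density over its levels, which suggested our hard instances, is also the theme of \citet{el}.

The threshold comes from two facts that meet at the same scale. First, after a small regularization, $\log(p_q/p)$ has total influence $O(\sqrt n)$ for \emph{every} prior $q$. Data can have a substantial correlation with its components of degree proportional to $n$ only if $e^K$ is at least of order $\sqrt n$. Second, a window of constant width holds a fraction of order $1/\sqrt n$ of the information density. Conditioning on this window hides a codebook of about $e^{nI}$ words in the data, at a cost of about $\frac12\log n$ nats.

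\section{Technical preliminaries}

Logarithms are natural. Fix finite alphabets $\X,\Z$, a channel with $W(a|b)>0$ for all $a\in\X$, $b\in\Z$, and a distribution $\pi$ on $\Z$ whose mutual information $I(\pi,W)$ is positive. Let $\mu=\pi W$ be the output distribution. The model in dimension $n$ has prior $\pi^{\otimes n}$ and
\[
\ell(x|z)=\prod_{j=1}^n W(x^j|z^j),\qquad p=\mu^{\otimes n}.
\]
Superscripts index coordinates. In (\ref{eq:room}), $q$ ranges over all distributions on $\Z^n$. We use the constants
\[
w=\max_{a,b}\log\frac1{W(a|b)},\qquad
v=\max_b\sum_a\frac{\mu(a)^2}{W(a|b)}-1,\qquad
I^*=\max_{\pi':\,\pi'W=\mu}I(\pi',W).
\]
If $\mu$ determines $\pi$, then $I^*=I(\pi,W)$.

Norms and inner products of functions on $\X^n$ are taken with respect to $p$. We write $f_z=\ell(\cdot|z)/p$, $f_q=p_q/p$ and $h=P/p$. Every $p_q(x)$ lies in $[e^{-wn},1]$, so $|\log f_q|\le wn$. The R\'enyi divergence of order two is $D_2(P\|p)=\log\|h\|_2^2$, and
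\begin{equation}
0\le\Delta(P)=\max_q\langle h,\log f_q\rangle\le\KL(P\|p)\le D_2(P\|p)\le wn.
\label{eq:chain}
\end{equation}

Let $N_n(K,\epsilon)$ be the least $N\ge1$ for which some estimator, given $N$ independent samples from $P$, is within $\epsilon$ of $\Delta(P)$ with probability at least $2/3$ whenever $D_2(P\|p)\le K$. It is nondecreasing in $K$. We take $0\le K\le wn$; the value $K=wn$ places no restriction on $P$.

\begin{lemma}
For any distributions $P_1,\dots,P_m$ and probability weights $\alpha_i$,
\[
\sum_i\alpha_i\Delta(P_i)-\log m\le\Delta\Big(\sum_i\alpha_iP_i\Big)\le\sum_i\alpha_i\Delta(P_i).
\]
\label{lem:affine}
\end{lemma}
The upper bound holds because $\Delta$ is a maximum of linear functions. For the lower bound, use the uniform average of the $m$ optimal priors.

We next define the exponent. For a distribution $Q$ on $\X\times\Z$, with marginals $Q_X,Q_Z$ and mutual information $I_Q$, put
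\begin{align*}
L(Q_X)&=\min_{\pi'}\E_{Q_X}[-\log(\pi'W)(X)],\\
R(Q)&=L(Q_X)+\E_Q\log W(X|Z),\\
C(Q)&=\KL(Q_X\|\mu)+I_Q-R(Q).
\end{align*}
The evidence lower bound with prior $Q_Z$ gives $R(Q)\le I_Q$; this is one half of Theorem 1 of \citet{lastras}. Informally, $R(Q)$ is the largest rate at which a codebook with test channel $Q$ beats the best memoryless prior, and $C(Q)$ is the divergence per coordinate needed to plant that codebook in the data. Define
\begin{equation}
\Ex(\kappa)=\max\{R(Q):C(Q)\le\kappa\}.
\end{equation}

We need three properties of $\Ex$.
\begin{itemize}
\item $\Ex(0)=I^*$. Indeed $C(Q)=0$ forces $Q_X=\mu$. In that case $L(Q_X)=H(\mu)$ and $C(Q)=\sum_bQ_Z(b)\KL(Q(\cdot|b)\|W(\cdot|b))$.
\item $\Ex$ is right continuous, because $R$ and $C$ are continuous on a compact set.
\item For $\kappa>0$, $\Ex(\kappa)=\sup\{R(Q):C(Q)<\kappa\}$. Indeed $R$ is concave, so $C(Q)=\KL(Q\|\mu\otimes Q_Z)-R(Q)$ is convex. A maximizer can therefore be moved slightly toward a zero of $C$.
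\end{itemize}

Finally we recall two standard tools. There are $n^{O(1)}$ joint types $Q$ \citep{ck}. If $z$ has type $Q_Z$, the set $\T_Q(z)$ of $x$ having joint type $Q$ with $z$ has size $e^{nH_Q(X|Z)+O(\log n)}$, so
\begin{equation}
p(\T_Q(z))=e^{-n(C(Q)+R(Q))+O(\log n)}.
\label{eq:types}
\end{equation}
By the Berry--Esseen theorem, a sum of independent terms bounded by $w$, with total variance $\sigma^2$, has a distribution function within $O(w/\sigma)$ of the Gaussian one with the same mean and variance.

\section{The main mathematical results}

\begin{theorem}[the sample size exponent]
Fix $\epsilon>0$ and let $K_n/n\to\kappa\in[0,w]$. Then
\[
\lim_{n\to\infty}\frac1n\log N_n(K_n,\epsilon)=
\begin{cases}
0&\text{if }K_n-\frac12\log n\to-\infty,\\
\Ex(\kappa)&\text{if }K_n-\frac12\log n\to+\infty,
\end{cases}
\]
and $\Ex(\kappa)\ge\Ex(0)=I^*>0$.
\label{thm:main}
\end{theorem}

The accuracy $\epsilon$ is in nats for the whole vector. It may be any constant, however small or large. Section \ref{ss:low} proves the first case. Sections \ref{ss:code} and \ref{ss:hard} prove the two inequalities in the second.

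\subsection{Upper bound below the threshold: a low degree estimator}
\label{ss:low}

Let $A_j$ average a function over coordinate $j$ with respect to $\mu$, and let $G=\sum_j(1-A_j)$. The $A_j$ are commuting orthogonal projections, so $G$ has eigenvalues $0,\dots,n$, called degrees. The quantity $\langle u,Gu\rangle$ is the total influence of $u$.

\begin{lemma}
For every prior $q$ and $0<\eta<1$, the function $g_q=\eta+(1-\eta)f_q$ satisfies
\[
\langle\log g_q,G\log g_q\rangle\le\sqrt{vn}/\eta.
\]
\label{lem:influence}
\end{lemma}

\noindent\emph{Proof.} Fix $z$ and put $Y_j=\mu(x^j)/W(x^j|z^j)-1$. Then
\begin{equation}
A_jf_z=(1+Y_j)f_z.
\label{eq:Y}
\end{equation}
Under $\ell(\cdot|z)$ the $Y_j$ are independent, with mean zero and variance at most $v$. Hence
\[
\|Gf_z\|_1=\E_{\ell(\cdot|z)}\Big|\sum_jY_j\Big|\le\sqrt{vn}.
\]
Averaging over $z$ gives $\|Gg_q\|_1\le\sqrt{vn}$.

Let $X\sim p$, and let $X^{(j)}$ be $X$ with coordinate $j$ resampled from $\mu$. For any $u,u'$,
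\[
\langle u,Gu'\rangle=\frac12\sum_j\E\big[(u(X)-u(X^{(j)}))(u'(X)-u'(X^{(j)}))\big].
\]
The logarithmic mean is at least the geometric mean, so $(\log s-\log t)^2\le(s-t)(1/t-1/s)$ for $s,t>0$. Therefore
\[
\langle\log g_q,G\log g_q\rangle\le-\langle1/g_q,Gg_q\rangle\le\|Gg_q\|_1/\eta.\tag*{$\square$}
\]

For $1\le d\le n$, the projection $\Pi_d$ onto degrees at most $d$ has kernel
\[
\Pi_d(x,y)=\sum_{|S|\le d}\ \prod_{j\in S}\Big(\frac{\mathbf 1\{x^j=y^j\}}{\mu(x^j)}-1\Big),
\]
where $S$ ranges over sets of coordinates. Thus $\|\Pi_d(x,\cdot)\|_2^2=\Pi_d(x,x)\le\Lambda_d$, where $\Lambda_d=(e^{1+w}n/d)^d$. The statistic $\hat h=\frac1N\sum_i\Pi_d(X_i,\cdot)$ has mean $\Pi_dh$, and
\begin{equation}
\E\|\hat h-\Pi_dh\|_2^2\le\Lambda_d/N.
\label{eq:var}
\end{equation}

Take $\epsilon\le1$ and $\eta=\epsilon/4$. Our estimator optimizes the prior against $\hat h$ in place of the empirical distribution:
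\[
\hat\Delta=\max_q\langle\hat h,\log g_q\rangle.
\]
Its error has three parts. First, $g_q$ is the function $f_{q'}$ for $q'=\eta\pi^{\otimes n}+(1-\eta)q$, and $g_q\ge(1-\eta)f_q$. So $\max_q\langle h,\log g_q\rangle$ is within $-\log(1-\eta)\le\epsilon/3$ of $\Delta(P)$. Second, Lemma \ref{lem:influence} gives, for all $q$,
\[
|\langle h-\Pi_dh,\log g_q\rangle|^2\le\|h\|_2^2\,\|(1-\Pi_d)\log g_q\|_2^2\le\frac{e^K\sqrt{vn}}{\eta d}.
\]
The left side vanishes if $d=n$. Third, $|\langle\hat h-\Pi_dh,\log g_q\rangle|\le wn\|\hat h-\Pi_dh\|_2$ for all $q$. We choose $d$ to make the second error at most $\epsilon/3$, and apply Markov's inequality to (\ref{eq:var}) for the third. This yields

\begin{theorem}[a subexponential estimator]
For $0<\epsilon\le1$ and $d=\min\{n,\lceil36\,e^K\sqrt{vn}/\epsilon^3\rceil\}$,
\[
N_n(K,\epsilon)\le\Big\lceil\frac{27w^2n^2}{\epsilon^2}\Big(\frac{e^{1+w}n}{d}\Big)^d\Big\rceil.
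\]
\label{thm:low}
\end{theorem}

If $e^K=o(\sqrt n)$ then $d=o(n)$, which proves the first case of Theorem \ref{thm:main}. For constant $K$ the bound is $e^{O(\sqrt n\log n)}$.

\subsection{Upper bound above the threshold: small codebooks}
\label{ss:code}

A \emph{codebook prior} of size $M$ is the empirical distribution of $M$ points of $\Z^n$.

\begin{lemma}
Let $K_n/n\to\kappa$ and $\delta>0$, and put $\Gamma=e^{n(\Ex(\kappa)+\delta)}$. For large $n$, every $P$ with $D_2(P\|p)\le K_n$ has a codebook prior $q'$ of size $M=\lceil n^4\Gamma\rceil$ such that $\E_P\log f_{q'}\ge\Delta(P)-O(1/n)$, uniformly in $P$.
\label{lem:code}
\end{lemma}

\noindent\emph{Proof.} For each type $T$ on $\X$, choose $\pi_T$ attaining $L(T)$. Let $q$ give weight $1-1/n$ to an optimal prior for $P$, and divide the remaining weight equally among the $\pi_T^{\otimes n}$. Then $\E_P\log f_q\ge\Delta(P)-2/n$. Moreover $p_q(x)\ge n^{-O(1)}e^{-nL(T)}$ when $x$ has type $T$. On pairs of joint type $Q$ we therefore have
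\[
\rho(x,z)\stackrel{\Delta}{=}\frac{\ell(x|z)}{p_q(x)}\le n^{O(1)}e^{nR(Q)}.
\]

Give $(X,Z)$ the law $P(x)q(z)\rho(x,z)$, under which $X\sim P$. Since $\E_Ph\le e^{K_n}$, the event $h(X)>n^2e^{K_n}$ has probability at most $n^{-2}$. By (\ref{eq:types}),
\[
\Pr\big(h(X)\le n^2e^{K_n},\ (X,Z)\text{ has type }Q\big)\le n^{O(1)}e^{K_n-nC(Q)}.
\]
Choose $\delta'>0$ with $\Ex(\kappa+\delta')<\Ex(\kappa)+\delta$. Types with $C(Q)>\kappa+\delta'$ contribute an exponentially small total to the last display. On all other types $\rho\le\Gamma$ for large $n$. Thus $\Pr(\rho(X,Z)>\Gamma)\le2n^{-2}$.

Now draw a codebook $Z_1,\dots,Z_M$ independently from $q$, and let $q'$ be its prior. Then
\[
\frac{p_{q'}(x)}{p_q(x)}\ge S(x)\stackrel{\Delta}{=}\frac1M\sum_m\rho(x,Z_m)\mathbf 1\{\rho(x,Z_m)\le\Gamma\}.
\]
The variable $S(x)$ has mean $\Pr(\rho\le\Gamma\mid X=x)$ and variance at most $\Gamma/M\le n^{-4}$. Averaging over the codebook and an independent $X\sim P$ gives $\E(1-S(X))_+\le3n^{-2}$. Considering separately $S\ge1/2$ and $S<1/2$ shows that
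\[
\log(p_q/p_{q'})\le2(1+wn)(1-S)_+.
\]
Some codebook therefore loses only $O(1/n)$. \hfill$\square$

\medskip
There are at most $|\Z|^{nM}$ codebook priors. By Hoeffding's inequality and a union bound, $O(n^3M/\epsilon^2)$ samples estimate $\E_P\log f_{q'}$ within $\epsilon/2$ for all of them at once, with probability $2/3$. The largest estimate is then within $\epsilon$ of $\Delta(P)$. Letting $\delta\to0$ gives $\limsup\frac1n\log N_n(K_n,\epsilon)\le\Ex(\kappa)$.

\subsection{Lower bound on the sample size: hidden codebooks}
\label{ss:hard}

To locate the threshold we must separate values of $\Delta$ on a scale that may be much finer than $\log n$. Lemma \ref{lem:affine} lets us do so without computing the optimal prior of the hard instances. In the next statement $V$, $M$ and $K$ depend on $n$, which may run through a subsequence.

\begin{lemma}
Let $V$ be a random distribution on $\X^n$ with mean $\bar V$. Let $M$ be an integer with $\liminf\frac1n\log M>0$, and let $1\le K\le wn$. Suppose that
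\begin{enumerate}
\item[(a)] $\E\Delta(V)-\Delta(\bar V)-\log M\to\infty$;
\item[(b)] $\|V/p\|_2^2\le Me^K/2$ for every value of $V$;
\item[(c)] $\|\bar V/p\|_2^2\le e^K/K$.
\end{enumerate}
Then $N_n(K,\epsilon)\ge M^{1-o(1)}$ for every fixed $\epsilon$. This remains true if the estimator only has to succeed on mixtures of the values of $V$.
\label{lem:hard}
\end{lemma}

\noindent\emph{Proof.} Fix an integer $r\ge3$; constants below may depend on $r$. Put $\omega=2^{1-r}/(r!M)$ and $s_j=\binom rj r!/j$ for $1\le j\le r$. Let group $j$ consist of $s_jM$ copies of $V$, each with weight $j\omega\le1/M$, all copies being independent. Let group $0$ consist of $\bar V$ with weight $2^{1-r}$. For every $j$, group $j$ has total weight $2^{1-r}\binom rj$. The odd groups therefore form a random probability distribution $P^{\odd}$, and the even groups form another, $P^{\even}$.

We first compare their rooms for improvement. Let $\Delta_M$ be the expected value of $\Delta$ at an average of $M$ independent copies of $V$. By Lemma \ref{lem:affine}, $\Delta_M\ge\E\Delta(V)-\log M$. Each group $j\ge1$ splits into $s_j=O(1)$ such averages, so the same lemma gives
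\[
\E\Delta(P^{\odd})\ge\Delta_M-O(1),\qquad
\E\Delta(P^{\even})\le(1-2^{1-r})\Delta_M+2^{1-r}\Delta(\bar V).
\]
By (a),
\begin{equation}
\E\Delta(P^{\odd})-\E\Delta(P^{\even})\to\infty.
\label{eq:sep}
\end{equation}

Next we check the divergence constraint. Let $P$ be either random distribution and expand the square in $\|P/p\|_2^2$. By (b), the terms pairing a copy of $V$ with itself total at most $e^K/2$. The remaining terms have a sum $U\ge0$, and $\E U\le e^K/K$ by independence and (c). Thus $D_2(P\|p)\le K$ outside the event $B=\{U>e^K/2\}$. On $B$, (\ref{eq:chain}) gives $\Delta(P)\le\log(2U)\le K+2Ue^{-K}$. Consequently
\begin{equation}
\Pr(B)\le2/K,\qquad\E[\Delta(P)\mathbf 1_B]\le4.
\label{eq:bad}
\end{equation}

Set $\lambda=M^{-1/r}$. Draw $P^{\odd}$ or $P^{\even}$, and then draw from it a Poisson number of samples with mean $\lambda/\omega\ge M^{1-1/r}$. We prove in the Appendix that the two resulting laws of the sample are close in total variation:
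\begin{equation}
d_{\mathrm{TV}}(\mathrm{Law}^{\odd},\mathrm{Law}^{\even})=O(\lambda).
\label{eq:tv}
\end{equation}

Suppose that $M^{1-2/r}$ samples sufficed for infinitely many $n$. Take the median of $O(\log n)$ independent runs and clip it to $[0,K]$, returning $0$ if the Poisson sample is too short. The resulting $\hat\Delta$ errs by more than $\epsilon$ with probability at most $2/n$ for each $P$ outside $B$. With (\ref{eq:bad}) and $K\le wn$, this gives
\[
\E|\hat\Delta-\Delta(P)|\le\epsilon+2w+6
\]
in both cases. By (\ref{eq:tv}), the two means of $\hat\Delta$ differ by $O(K\lambda)=o(1)$. This contradicts (\ref{eq:sep}). Since $r$ was arbitrary, the lemma follows. \hfill$\square$

\paragraph{The case $\kappa=0$.}
Lowering $K$ if necessary, write $K=\frac12\log n+t$ with $t\to\infty$ and $t\le\frac12\log n$. Both $p$ and $\Delta$ depend on $\pi$ only through $\mu$, so we may assume that $I(\pi,W)=I^*$.

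Let $Z\sim\pi^{\otimes n}$ and $X\sim\ell(\cdot|Z)$. Then $\log f_Z(X)$ is a sum of $n$ bounded i.i.d.\ terms with mean $I^*$. Their variance is positive: otherwise positivity of $W$ would make $W(\cdot|b)$ proportional to $\mu$ on the support of $\pi$, giving $I^*=0$. Define
\[
B_z=\{x:nI^*\le\log f_z(x)\le nI^*+\beta\}.
\]
By Berry--Esseen, for a large enough constant $\beta$ we have $\Pr(X\in B_Z)\ge2/\sqrt n$ for all large $n$. Hence the event
\[
F=\{X\in B_Z\ \text{ and }\ \ell(B_Z|Z)\ge1/\sqrt n\}
\]
has probability at least $1/\sqrt n$.

Draw $Z$ from its conditional law given $F$, and let $V$ be $\ell(\cdot|Z)$ conditioned on $B_Z$. The prior concentrated at $Z$ shows that $\Delta(V)\ge nI^*$. Also
\[
\|V/p\|_2^2\le\max_x\frac{V(x)}{p(x)}\le\sqrt n\,e^{nI^*+\beta}.
\]
So (b) holds with $M=\lceil2e^{nI^*+\beta-t}\rceil$.

The mean $\bar V$ is the law of $X$ given $F$. Therefore
\[
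\frac{\bar V(x)}{p(x)}=\frac{\Pr(F\mid X=x)}{\Pr(F)}\le\sqrt n\,\Pr(x\in B_Z\mid X=x).
\]
Since $I^*>0$, there is a letter $a$ for which $W(a|\cdot)$ is not constant on the support of $\pi$. Given $X=x$, the coordinates of $Z$ are independent and have that same support. If $x$ contains at least $n\mu(a)/2$ copies of $a$, the conditional variance of $\log f_Z(x)$ is thus of order $n$. Berry--Esseen then bounds the last display by a constant. The remaining $x$ have exponentially small $p$-probability, and the ratio there is at most $\sqrt n$.

It follows that $\|\bar V/p\|_2^2=O(1)$. This proves (c), and it gives $\Delta(\bar V)=O(1)$ by (\ref{eq:chain}). The expression in (a) is then at least $t-O(1)$. Lemma \ref{lem:hard} yields $N_n(K,\epsilon)\ge e^{nI^*-o(n)}$.

\paragraph{The case $\kappa>0$.}
Choose $Q$ with $C(Q)<\kappa$ and $R(Q)>0$, and joint types $Q_n\to Q$. Take $0<\delta<\min\{R(Q),\kappa-C(Q)\}$ and $M=\lfloor e^{n(R(Q)-\delta)}\rfloor$. Draw $Z$ uniformly from the sequences of type $(Q_n)_Z$, and let $V$ be uniform on $\T_{Q_n}(Z)$. By symmetry, $\bar V$ is uniform on the set $\T$ of sequences of type $(Q_n)_X$. The type estimates give
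\[
\|V/p\|_2^2=Me^{n(C(Q)+\delta)+o(n)},\qquad
\|\bar V/p\|_2^2=e^{n\KL(Q_X\|\mu)+o(n)}.
\]
Since $\KL(Q_X\|\mu)\le C(Q)$, conditions (b) and (c) hold for large $n$.

Put $\Delta_0=-\E_Q\log\mu(X)-L(Q_X)$. The prior concentrated at $Z$ gives $\Delta(V)\ge n(\Delta_0+R(Q))-o(n)$. For any prior $q$, Jensen's inequality and a sum over joint types give
\[
\E_{\bar V}\log p_q\le\max_z\log\frac{\ell(\T|z)}{|\T|}
\le n\max_{Q':\,Q'_X=(Q_n)_X}\big(\E_{Q'}\log W-I_{Q'}\big)+O(\log n).
\]
Because $R(Q')\le I_{Q'}$, the right side is at most $-nL(Q_X)+o(n)$. Hence $\Delta(\bar V)\le n\Delta_0+o(n)$, and the expression in (a) is at least $n\delta-o(n)$. Lemma \ref{lem:hard} gives a lower bound of $R(Q)-\delta$ on the exponent. Letting $\delta\to0$ and taking the supremum over $Q$ completes the proof of Theorem \ref{thm:main}.

\medskip
The theorem also implies a lower bound at and below the threshold, which is doubly exponential in $K$.

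\begin{corollary}
Fix $\epsilon>0$. If $K_n\to\infty$, then $\log N_n(K_n,\epsilon)=\Omega(\min\{n,e^{2K_n}\})$. For any sequence $K_n$, we have $N_n(K_n,\epsilon)=e^{o(n)}$ if and only if $e^{K_n}=o(\sqrt n)$.
\label{cor}
\end{corollary}

\noindent\emph{Proof.} Appending independent coordinates with law $\mu$ to $P$ leaves $D_2$ unchanged. It also leaves $\Delta$ unchanged: one inequality follows by extending the prior with copies of $\pi$, and the other by Jensen's inequality over the new coordinates. So an estimator in dimension $n$ gives one in every dimension $n'\le n$.

Let $m_n=\min\{n,e^{2K_n}\}$. Suppose that, along a subsequence, $m_n\to\infty$ and $\log N_n=o(m_n)$. Choose $n'\to\infty$ with $n'=o(m_n)$ and $\log N_n=o(n')$. Then $K'=\min\{K_n,\log n'\}$ satisfies $K'-\frac12\log n'\to\infty$, yet $N_{n'}(K',\epsilon)=e^{o(n')}$. This contradicts Theorem \ref{thm:main}. Together with Theorem \ref{thm:low}, this proves both claims. \hfill$\square$

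\subsection{Measuring the room when the likelihood function is correct}

The hard instances at the threshold were obtained by conditioning $\ell(\cdot|z)$ on a thin window, which alters the likelihood function. We now show that some such alteration is necessary. Define $N_n^\circ(K,\epsilon)$ like $N_n(K,\epsilon)$, with the added promise that $P=p_q$ for some unknown prior $q$.

\begin{theorem}[a correct likelihood function postpones the threshold]
Fix $\epsilon>0$. Then $N_n^\circ(K_n,\epsilon)=e^{o(n)}$ if and only if $K_n=o(n)$.
\label{thm:correct}
\end{theorem}

\noindent\emph{Proof.} Suppose that $K=K_n=o(n)$. For complex $t$, let $T_t=\prod_j(1-t+tA_j)$, which multiplies degree $s$ by $(1-t)^s$. As in (\ref{eq:Y}), $T_tf_z=f_z\prod_j(1+tY_j)$. Under $\ell(\cdot|z)$ we have $\E|1+tY_j|^2\le1+v|t|^2$. Since $h$ is now an average of the $f_z$,
\[
\|T_th\|_1\le e^{vn|t|^2/2}.
\]

Let $m=\lceil K+4\log n\rceil$ and $\tau=\frac13\sqrt{m/(vn)}$, so that $\tau\to0$. Expand the polynomial $t\mapsto T_th$ about $\tau$ and evaluate at $t=0$, where it equals $h$. By Cauchy's estimate on the circle $|t-\tau|=2\tau$, the term of order $i$ has $L^1$ norm at most $2^{-i}e^{m/2}$. The terms of order at most $2m$ sum to $\phi(G)h$, where
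\[
\phi(s)=\sum_{i\le2m}\binom si\tau^i(1-\tau)^{s-i}=\Pr\big(\mathrm{Bin}(s,\tau)\le2m\big).
\]
Thus $\|h-\phi(G)h\|_1\le4^{-m}e^{m/2}\le n^{-2}$.

Put $d=\lceil4m/\tau\rceil=\lceil12\sqrt{vnm}\rceil=o(n)$. For $s>d$, the Chernoff bound gives $\phi(s)\le e^{-s\tau/8}\le e^{-m/2}$. Hence
\[
\|\phi(G)(h-\Pi_dh)\|_2\le e^{(K-m)/2}\le n^{-2}.
\]
With $N=\lceil3n^4\Lambda_d\rceil=e^{o(n)}$ samples, (\ref{eq:var}) gives $\|\hat h-\Pi_dh\|_2\le n^{-2}$ with probability at least $2/3$. Since $0\le\phi\le1$, on this event $\|\phi(G)\hat h-h\|_1\le3n^{-2}$. The estimator $\max_q\langle\phi(G)\hat h,\log f_q\rangle$ then has error at most $3w/n$.

Conversely, suppose that $K_n\ge\kappa n$ along a subsequence, with $\kappa>0$. Let $n'=\lfloor\kappa n/(2w)\rfloor$, draw $Z\sim\pi^{\otimes n'}$, and set
\[
V(x)=\prod_{j\le n'}W(x^j|Z^j)\prod_{j>n'}\mu(x^j).
\]
Every mixture of values of $V$ has the form $p_q$. We have $\bar V=p$, $V/p\le e^{K_n/2}$ and $\E\Delta(V)=n'I(\pi,W)$. Lemma \ref{lem:hard} applies with $M=\lfloor e^{n'I(\pi,W)/2}\rfloor$ and gives an exponential lower bound. \hfill$\square$

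\section{Comparison with the glossy statistic}

We now return to (\ref{eq:glossy}). Suppose that the model is perfect, so that $P=p$ and $\Delta(P)=0$. Keep only the first sample in $c(z)$ and maximize one coordinate at a time. By the law of large numbers, with probability tending to one,
\[
\sup_z\log c(z)\ge nJ-\log N-o(n),\qquad J=\sum_a\mu(a)\log\frac{\max_bW(a|b)}{\mu(a)}.
\]
The exact gain on the sample obeys the same inequality, as one sees by placing one atom of the prior at the best $z$ for each sample. Both quantities therefore need at least $e^{nJ-o(n)}$ samples to recognize a perfect model. Moreover $J>I^*$: the inequality $J\ge I^*$ is termwise, and equality would force the rows of $W$ in the support of a maximizing prior to coincide.

\subsection{An example and its interpretation}

Take uniform binary latent variables, each flipped with probability $\gamma\in(0,1/2)$. If $Q(X\ne Z)=s$, then $L(Q_X)\le\log2$ and $H_Q(X|Z)$ is at most the binary entropy of $s$. Hence
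\[
R(Q)\le\log2+s\log\gamma+(1-s)\log(1-\gamma),\qquad C(Q)\ge\KL(s\|\gamma),
\]
where the last divergence is between Bernoulli laws. Both are equalities when $Q$ is a binary symmetric channel with uniform input. It follows that
\[
\Ex(\kappa)=\log(2-2\gamma)-s_\kappa\log\frac{1-\gamma}{\gamma},\qquad
s_\kappa=\min\{s\ge0:\KL(s\|\gamma)\le\kappa\}.
\]
This curve rises from $I^*$ to $J=\log(2-2\gamma)$, which it reaches at $\kappa=-\log(1-\gamma)$. Table \ref{tab} evaluates the exponents at the noise level of the synthetic experiment in \citet{lastras}.

\begin{table}[h]
\centering
\caption{Sample size exponents in nats per coordinate for $\gamma=0.02$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
closeness of model to data & glossy bound & best estimator & best, if $\ell$ is correct\\
\midrule
$K-\frac12\log n\to-\infty$ & $\ge J\approx0.673$ & $0$ & $0$\\
$K-\frac12\log n\to+\infty$, $K=o(n)$ & $\ge J$ & $I^*\approx0.595$ & $0$\\
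$K\ge0.021\,n$ & $\ge J$ & $J$ & positive\\
\bottomrule
\end{tabular}
\end{table}

In the first row, the part of the loss that a prior can recover is much easier to measure than the whole loss $\KL(P\|p)$. Indeed, if $P$ is uniform on a random half of $\{0,1\}^n$, then $\KL(P\|p)=D_2(P\|p)=\log2$. The birthday argument shows that $o(2^{n/2})$ samples cannot distinguish this $P$ from $p$. At $\gamma=0$ we would have $\Delta(P)=\KL(P\|p)$, so the same example shows that positivity of $W$ cannot be dropped from Theorem \ref{thm:main}.

\section{Conclusions and future work}

For memoryless models, a tight lower bound on negative log likelihood can be obtained from subexponentially many samples exactly when the model is within $\frac12\log n$ nats of the data by a diverging margin. Beyond that point the cost is the size of the largest useful codebook that the data could be hiding, and rate-distortion quantities give its exponent.

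These results are asymptotic and concern sample size only. Our estimators optimize over all priors or all codebooks, and we do not claim that they are practical. Two questions remain open. Below the threshold, Theorem \ref{thm:low} and Corollary \ref{cor} place $\log N$ between the orders $e^{2K}$ and $e^K\sqrt n\log n$; we do not know the true order, nor the value of the exponent when $K=\frac12\log n+O(1)$. Also, the proof of Lemma \ref{lem:influence} uses only that $\ell(\cdot|z)$ and $p$ are products with probabilities bounded below. Removing the product assumption on $p$ would be the main step toward models such as variational autoencoders.

\begin{thebibliography}{99}
\small
\bibitem[arXiv:2612.27425(2026)]{score} Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
\bibitem[Barbour \& Hall(1984)]{bh} A. D. Barbour and P. Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95, 1984.
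\bibitem[Bshouty \& Tamon(1996)]{bt} N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. \emph{J. ACM}, 43(4), 1996.
\bibitem[Csisz\'ar \& K\"orner(2011)]{ck} I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Cambridge University Press, 2nd edition, 2011.
\bibitem[Eldan \& Lee(2018)]{el} R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. \emph{Duke Math. J.}, 167(5), 2018.
\bibitem[Goldfeld et~al.(2020)]{ggnp} Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inf. Theory}, 66(7), 2020.
\bibitem[Han \& Verd\'u(1993)]{hv} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inf. Theory}, 39(3), 1993.
\bibitem[Harrison \& Kontoyiannis(2008)]{hk} M. T. Harrison and I. Kontoyiannis. Estimation of the rate-distortion function. \emph{IEEE Trans. Inf. Theory}, 54(8), 2008.
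\bibitem[Lastras-Monta\~no(2019)]{lastras} L. A. Lastras-Monta\~no. Information theoretic lower bounds on negative log likelihood. In \emph{ICLR}, 2019.
\bibitem[Lindsay(1983)]{lindsay} B. G. Lindsay. The geometry of mixture likelihoods: A general theory. \emph{Ann. Statist.}, 11(1), 1983.
\bibitem[Linial et~al.(1993)]{lmn} N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 40(3), 1993.
\bibitem[McAllester \& Stratos(2020)]{ms} D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. In \emph{AISTATS}, 2020.
\bibitem[Raskhodnikova et~al.(2009)]{rrss} S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 39(3), 2009.
\bibitem[Valiant \& Valiant(2011)]{vv} G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{STOC}, 2011.
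\bibitem[Wu \& Yang(2016)]{wy} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory}, 62(6), 2016.
\bibitem[Yang \& Mandt(2022)]{ym} Y. Yang and S. Mandt. Towards empirical sandwich bounds on the rate-distortion function. In \emph{ICLR}, 2022.
\bibitem[Yang et~al.(2023)]{yenm} Y. Yang, S. Eckstein, M. Nutz, and S. Mandt. Estimating the rate-distortion function by Wasserstein gradient descent. In \emph{NeurIPS}, 2023.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of the total variation bound (\ref{eq:tv})}

Under Poisson sampling, each copy of $V$ in group $j\ge1$ emits a Poisson number of samples with mean $j\lambda$. Group $0$ emits a Poisson number with mean $r!M\lambda$. These counts are independent of each other and of the copies of $V$.

For $k\ge1$, let $\Phi_k$ be the number of copies that emit exactly $k$ samples. Each sample from group $0$ is counted as one more unit of $\Phi_1$. Given $(\Phi_k)_{k\ge1}$, the sample can be generated as follows. For each $k$, form $\Phi_k$ independent clusters, each by drawing a fresh $V$ and then $k$ independent points from it. Then shuffle all the points. This description covers group $0$ because a cluster of size one has law $\bar V$. It is the same for both parities, so it suffices to compare the two laws of $(\Phi_k)$.

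In group $j\ge1$, the number of copies that emit at least one sample is $\mathrm{Bin}(s_jM,\theta)$, with $\theta=1-e^{-j\lambda}\le j\lambda$. A binomial law with success probability $\theta$ is within total variation $\theta$ of the Poisson law with the same mean \citep{bh}. Given this number, the cluster sizes are i.i.d. At a total cost of $O(\lambda)$, we may therefore take the $\Phi_k$ to be independent Poisson variables. Group $j\ge1$ contributes $s_jMe^{-j\lambda}(j\lambda)^k/k!$ to the mean of $\Phi_k$, and group $0$ contributes $r!M\lambda$ to the mean of $\Phi_1$.

Call the resulting means $m_k^{\odd}$ and $m_k^{\even}$. The contribution of group $j\ge1$ to $\sum_{k\ge1}m_k(y^k-1)$ is
\[
s_jM\big(e^{j\lambda(y-1)}-1\big)=r!M\binom rj\int_0^{\lambda(y-1)}e^{j\xi}\,d\xi.
\]
The right side also gives the contribution of group $0$. Summing with signs $(-1)^j$,
\[
\sum_{k\ge1}\big(m_k^{\even}-m_k^{\odd}\big)(y^k-1)=r!M\int_0^{\lambda(y-1)}(1-e^\xi)^r\,d\xi.
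\]

The power series of $(e^\xi-1)^r$ has nonnegative coefficients. The absolute values of the coefficients of $(\lambda(y-1))^i$, as a polynomial in $y$, sum to $(2\lambda)^i$. Comparing coefficients of $y^k$ for $k\ge1$ gives
\[
\sum_{k\ge1}\big|m_k^{\even}-m_k^{\odd}\big|\le r!M\int_0^{2\lambda}(e^\xi-1)^r\,d\xi=O(M\lambda^{r+1})=O(\lambda).
\]
The total variation distance between two Poisson laws is at most the difference of their means, and total variation is subadditive over independent coordinates. This proves (\ref{eq:tv}).

\end{document}
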